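# A short proof of the loss bound for on-line pruning by dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takimoto, Maruoka and Vovk showed that, for any game with a substitution function, an on-line version of dynamic programming predicts almost as well as the best pruning of a given decision tree. In this paper we give a simpler proof of their theorem, for the same algorithm and with the same constants and running time. We fix one pruning and multiply together the normalized weights of the choices it makes. At each trial, this product changes by a factor that records exactly how the loss of the pruning differs from that of the algorithm's mixture. The loss bound follows because the product never exceeds 1. The underlying cancellation is known from Bayesian updating on trees. Used directly, it removes the need for a theorem on expert advice, an induction over subtrees, or a sum over prunings.

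## 1 Introduction

A decision tree grown to fit a sample is usually pruned before it is used. In the on-line model the right pruning is known only in hindsight, so we ask for an algorithm whose loss is close to that of the best pruning. Since there can be exponentially many prunings, an efficient algorithm cannot treat them one by one.

Helmbold and Schapire [2] solved this problem for the absolute loss, building on the context tree weighting method of Willems, Shtarkov and Tjalkens [11]. In this approach every pruning is an expert. One checks that the initial weights of the prunings sum to 1, applies a loss bound for expert advice, and shows by induction over subtrees that the algorithm computes the required sums over all prunings. Freund, Schapire, Singer and Warmuth [1] gave another approach, based on specialists, which leads to a different algorithm and bound.

Takimoto, Maruoka and Vovk [7, 8] gave the algorithm DP(β), which handles general loss functions, and an analysis that avoids sums over prunings. They apply the loss bound of the Aggregating Pseudo-Algorithm [10] at each node, to the subsequence of trials reaching that node. They then split this subsequence among the children and combine the resulting inequalities by induction over subtrees. A further lemma says that a mixture of mixtures is a mixture.

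In this paper we replace that analysis by one identity about one trial (Lemma 1), proved by rewriting a product along a path. The only estimate we make on the weights is that a product of numbers in $[0,1]$ is at most 1. No cumulative loss is defined for individual nodes or subtrees, and no earlier result is invoked.

The ingredients have appeared before. Following the normalized weight of a competitor is the simplest case of the relative entropy method (see [1, 3]). Weights of prunings in product form were used by Takimoto and Warmuth [9]. The closest work concerns the Bayes coding algorithm of Matsushima and Hirasawa [4], where the posterior probability of a tree is known to be a product of node parameters updated along one path (see [5, Proposition 1]). Nakahara, Saito, Kamatsuka and Matsushima [6, Theorem 7] prove a general form of this fact by a telescoping product, and Lemma 1 is the same cancellation with exponentiated losses in place of likelihoods. Our contribution is the observation that this cancellation can replace both the expert bound and the induction in [7]. We do not even need to know that the products form a probability distribution on prunings.

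## 2 Preliminaries

We use the model of [7]. A *game* consists of an outcome space $Y$, a prediction space $\hat Y$ and a loss function $\lambda:Y\times\hat Y\to[0,\infty]$. A decision tree $\mathcal T$ has a root $\mathrm R$ and a label $V(u)\in\hat Y$ at each node $u$. An instance $x$ determines a path from the root to a leaf. We write $\mathrm{path}(x)$ for this path and $|x|$ for its number of nodes.

A *pruning* $\mathcal P$ is obtained from $\mathcal T$ by deleting all descendants of some nodes (possibly none). Exactly one leaf of $\mathcal P$, denoted $\mathrm{leaf}_{\mathcal P}(x)$, lies on $\mathrm{path}(x)$. We write $\mathrm{PRUN}(\mathcal T)$ for the set of prunings, and $|\mathcal P|$ for the number of nodes of $\mathcal P$ that are internal nodes of $\mathcal T$.

At trial $t$, an algorithm $A$ sees an instance $x_t$, predicts $\hat y_t\in\hat Y$, and then sees an outcome $y_t\in Y$. For $y=(y_1,\dots,y_T)$, the losses to be compared are

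$$L_A(y)=\sum_{t=1}^T\lambda(y_t,\hat y_t),\qquad L_{\mathcal P}(y)=\sum_{t=1}^T\lambda\bigl(y_t,V(\mathrm{leaf}_{\mathcal P}(x_t))\bigr).$$

Fix $0<\beta<1$ and put $\beta^\infty=0$. A *β-mixture* is a function $r:Y\to[0,\infty]$ given by

$$\beta^{r(z)}=\sum_{i=1}^n a_i\,\beta^{\lambda(z,\xi_i)}\qquad(z\in Y),$$

where $\xi_i\in\hat Y$, $a_i\ge0$ and $\sum_i a_i=1$. It is represented by the list of pairs $(\xi_i,a_i)$ with $a_i>0$. The *mixability curve* is $c(\beta)=\sup_r\min_{\hat y}\sup_z\lambda(z,\hat y)/r(z)$, the first supremum being over β-mixtures. A *β-substitution function* $\Sigma_\beta$ turns each β-mixture $r$ into a prediction with

$$\lambda(z,\Sigma_\beta(r))\le c(\beta)\,r(z)\qquad(z\in Y).\tag{1}$$

As in [7], we assume that $c(\beta)$ and $\Sigma_\beta$ exist, which is needed to define the algorithm. We call $\Sigma_\beta$ *linearly computable* if it can be evaluated on a list of $n$ pairs in time $O(n)$. An arithmetic operation, an evaluation of $\beta^{\lambda(z,\xi)}$ and a step along a path each take unit time.

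## 3 The DP algorithm

In this section we recall DP(β) and read off two consequences of its definition.

Every internal node $u$ holds two weights, $w_{u\perp}$ for stopping at $u$ and $w_{u\downarrow}$ for going down. Let $p_u^t$ and $q_u^t$ be these two weights at the start of trial $t$, normalized so that $p_u^t+q_u^t=1$. At a leaf of $\mathcal T$ we put $p_u^t=1$ for all $t$.

At trial $t$, a function $r_u^t$ on $Y$ is defined for each $u\in\mathrm{path}(x_t)$. At the leaf, $r_u^t(z)=\lambda(z,V(u))$. At an internal node $u$ whose child on the path is $v$,

$$\beta^{r_u^t(z)}=p_u^t\,\beta^{\lambda(z,V(u))}+q_u^t\,\beta^{r_v^t(z)}.\tag{2}$$

The algorithm is shown in Figure 1. With infinite losses both weights of a node can become 0, and their normalization is then undefined in [7]. In that case we reset both to 1 (any positive values would do).

```
for each internal node u do
    w_{u⊥} := 1;  w_{u↓} := 1;
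for t := 1, 2, ... do
    receive x_t;
    output Σ_β(r_R^t);
    receive y_t;
    evaluate (2) at z = y_t, from the leaf up to the root;
    for each internal u in path(x_t), with child v on the path, do
        w_{u⊥} := w_{u⊥} · β^{λ(y_t, V(u))};
        w_{u↓} := w_{u↓} · β^{r_v^t(y_t)};
```

Figure 1: Algorithm DP(β) of [7]

First we look at the prediction. If $\mathrm{path}(x_t)=(u_0,\dots,u_d)$, then expanding (2) gives

$$\beta^{r_{\mathrm R}^t(z)}=\sum_{j=0}^d a_j\,\beta^{\lambda(z,V(u_j))},\qquad a_j=q^t_{u_0}\cdots q^t_{u_{j-1}}\,p^t_{u_j}.\tag{3}$$

The $a_j$ sum to 1, since $p^t_{u_d}=1$ and $p^t_{u_j}+q^t_{u_j}=1$ for $j<d$. So $r_{\mathrm R}^t$ is a β-mixture, and (1) gives

$$L_{\mathrm{DP}(\beta)}(y)\le c(\beta)\hat L,\qquad\text{where}\quad \hat L=\sum_{t=1}^T r_{\mathrm R}^t(y_t).\tag{4}$$

Next we look at the update. Fix $t$, drop the superscript $t$, and write a prime for the superscript $t+1$. For $u$ on the path, put $e_u=\beta^{\lambda(y_t,V(u))}$ and $m_u=\beta^{r_u(y_t)}$. If $u$ is internal, its updated weights are proportional to $p_ue_u$ and $q_um_v$, whose sum is $m_u$ by (2). Hence

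$$m_u\,p'_u=p_u\,e_u,\qquad m_u\,q'_u=q_u\,m_v.\tag{5}$$

This includes the reset case $m_u=0$, where both equations read $0=0$. The first equation also holds at the leaf of $\mathcal T$, where $m_u=e_u$ and $p'_u=p_u=1$.

## 4 A loss bound based on the weight of a single pruning

Fix a pruning $\mathcal P$, with $|\mathcal P|$ finite since otherwise there is nothing to prove. It goes down at its internal nodes and stops at its leaves. Let $\Phi^t$ be the product of the normalized weights of these choices:

$$\Phi^t=\prod_{u\text{ internal in }\mathcal P}q_u^t\ \prod_{u\text{ leaf of }\mathcal P}p_u^t .$$

Then $\Phi^1=2^{-|\mathcal P|}$, and $\Phi^t\le1$ for every $t$.

**Lemma 1** *At every trial $t$,*

$$\beta^{r_{\mathrm R}^t(y_t)}\,\Phi^{t+1}=\Phi^t\,\beta^{\lambda(y_t,V(\mathrm{leaf}_{\mathcal P}(x_t)))}.$$

*Proof.* Name the nodes on the path from the root to $\mathrm{leaf}_{\mathcal P}(x_t)$ as $0,1,\dots,k$. By (5), the factor $m$ moves down this path, removing each prime that it passes:

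$$m_0\,q'_0q'_1\cdots q'_{k-1}p'_k\;=\;q_0\,m_1\,q'_1\cdots q'_{k-1}p'_k\;=\;\cdots\;=\;q_0q_1\cdots q_{k-1}p_k\,e_k .$$

The other nodes of $\mathcal P$ are not on $\mathrm{path}(x_t)$, so their factors do not change. ∎

Applying the lemma for $t=T,\dots,1$, we get

$$\beta^{\hat L}\;\ge\;\beta^{\hat L}\,\Phi^{T+1}\;=\;2^{-|\mathcal P|}\,\beta^{L_{\mathcal P}(y)}.$$

Since $\log_\beta$ is decreasing, this says that $\hat L\le L_{\mathcal P}(y)+|\mathcal P|\ln2/\ln(1/\beta)$. Substituting into (4) gives the loss bound.

It remains to count the time. One pass down the path, keeping a running product of the $q$'s, produces the list of at most $|x_t|$ pairs $(V(u_j),a_j)$ in (3). A linearly computable $\Sigma_\beta$ turns this list into a prediction in time $O(|x_t|)$. The update needs only the numbers $e_u$ and $m_u$, which take one pass back up. This completes the proof of the main theorem of [7].

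**Theorem 1 (Main; [7, Theorem 3])** *Let $0<\beta<1$, and let $(Y,\hat Y,\lambda)$ be a game with mixability curve value $c(\beta)$ and β-substitution function $\Sigma_\beta$. For every decision tree $\mathcal T$, every instance sequence and every outcome sequence $y\in Y^*$,*

$$L_{\mathrm{DP}(\beta)}(y)\le c(\beta)\min_{\mathcal P\in\mathrm{PRUN}(\mathcal T)}\left(L_{\mathcal P}(y)+\frac{\ln2}{\ln(1/\beta)}\,|\mathcal P|\right).$$

*If $\Sigma_\beta$ is linearly computable, then trial $t$ takes time $O(|x_t|)$.*
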